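# Beyond Square-Integrable Kernels: Optimal Landmark Embeddings in Scale-Free Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A landmark embedding records the distances from each node to $k$ sets of reference nodes. The $\ell_\infty$ distance between two records is a certified lower bound on the graph distance. Le, Ruiz and Dhara show that about $n^{1-\varepsilon}$ uniformly sampled sets make this bound $(1-\varepsilon)$-accurate for typical pairs in inhomogeneous random graphs with square-integrable kernels. That hypothesis excludes power laws with exponent $\tau\le 3$.

We determine what happens for product-form kernels with infinite-variance degrees. The best lower bound that $k$ coordinates can certify is asymptotically the typical distance in the same model on $k$ nodes. It is attained by random landmarks once the nodes near hubs are removed from the candidates. We also find the exact first-order performance of landmarks chosen without looking at the edges. For $2<\tau<3$ and $\varepsilon<1/2$, such landmarks need $n^{1-o(1)}$ coordinates. Removing a vanishing fraction of the giant component from the candidates lowers this to $\exp((\log n)^{1-\varepsilon+o(1)})$, which is optimal among nonexpanding maps into all normed spaces.

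## 1 Introduction

Landmark embeddings are a standard way to estimate distances in large networks. Their lower estimate never exceeds the true distance, for any pair of nodes, which makes it useful for pruning searches. Le, Ruiz and Dhara (2026, Theorems 4.1 and 5.2) study this estimate on supercritical inhomogeneous random graphs (IHGs) with $L^2$ kernels. They obtain $(1-\varepsilon)$-accuracy for typical pairs in dimension $n^{1-\varepsilon+\varsigma}$, for any $\varsigma>0$. The exponent does not depend on the kernel.

A Chung–Lu kernel is square-integrable exactly when its weights have finite variance. The scale-free range $2<\tau\le3$ therefore lies outside their theory. In this range short paths run through hubs. Hubs are known to help with upper estimates, but their effect on lower estimates is less clear. We ask:

*Do hubs make it easier or harder to certify that two nodes are far apart, and is uniform sampling still the right way to choose landmarks?*

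Hubs turn out to make the task much harder for uniform sampling, and much easier for a slightly different rule. Both effects are described by one function $\Gamma(z)$, the number of steps that a typical neighborhood needs to reach total weight $z$. Typical distances are about $2\Gamma(\sqrt n)$.

**Theoretical Contributions.**

- **The Optimal Trade-Off (Theorems 4.2 and 4.3).** Sampling landmarks among nodes with small neighborhoods certifies distance $(2-o(1))\Gamma(\sqrt k)$ for typical pairs. No nonexpanding map into $\ell_\infty^k$ does asymptotically better.
- **The Cost of Ignoring the Edges (Theorem 4.4).** Landmarks chosen independently of the edges certify, to first order, at best $\Gamma(k)$ when $k\le\sqrt n$, and $2\Gamma(\sqrt n)-\Gamma(n/k)$ when $k\ge\sqrt n$. This holds even if all latent positions are known. For $2<\tau<3$, it rules out distortion below $2$ in dimension $n^{1-c}$, for every $c>0$.
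- **Optimality Among All Norms (Theorem 5.1).** For $2<\tau<3$, the best certified distance in any $k$-dimensional normed space is $2\log\log k/|\log(\tau-2)|$, up to an additive error that may grow arbitrarily slowly.

### 1.1 Related Work

Embeddings by distances to random sets go back to Bourgain (1985). Matoušek (1996) obtained distortion $2q-1$ in $\ell_\infty$ of dimension $O(qn^{1/q}\log n)$ for every $n$-point metric, and Das Sarma et al. (2010) turned the construction into a practical sketch. The closest work is that of Le, Ruiz and Dhara (2025, 2026), who give sufficient dimensions for Erdős–Rényi graphs and $L^2$ kernels. We know of no earlier determination of the necessary dimension when degrees have infinite variance.

Goldberg and Harrelson (2005) use remote landmarks as a heuristic for lower estimates, while Potamias et al. (2009) favor central landmarks for upper estimates. Our results prove a near-linear versus subpolynomial separation for a rule of the first kind. Chen et al. (2012) and Zhang, Yu and Goel (2019) construct hub-based distance labels for power-law graphs. Those labels have polynomial size, handle all pairs, and are not embeddings into a normed space.

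Naor (2017) proved that a bounded-degree expander needs dimension $n^{c/D}$ for average distortion $D$ in any norm. We borrow from that work the idea of combining a spectral gap with John's theorem, and apply it to the subgraph of hubs.

Typical distances in infinite-variance models were studied by Chung and Lu (2002), Norros and Reittu (2006), van der Hofstad, Hooghiemstra and Znamenski (2007), and Dereich, Mönch and Mörters (2017). Iterating a Laplace exponent is a classical tool for branching processes; see Davies (1978) for the infinite-mean case. We claim no novelty for typical distances. We derive them from estimates that are strong enough for a union bound over sets of nodes.

## 2 Landmark-Based Embeddings

Let $G=(V,E)$ have $n$ nodes, graph distance $d$ and largest component $\mathcal C_{(1)}$. For $A\subseteq V$, let $N_t(A)$ and $\partial N_t(A)$ be the sets of nodes at distance at most $t$ and exactly $t$ from $A$. We call the sets $\partial N_t(A)$ layers. "With high probability" (w.h.p.) means with probability tending to one. The symbols $o_{\mathbb P}$ and $O_{\mathbb P}$ have their usual meaning, and $c,C$ denote positive constants that may change from line to line.

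### 2.1 The Lower Estimate

**Local Step.** Given landmark sets $S_1,\dots,S_k\subseteq V$, put $[\mathbf x_u]_j=d(u,S_j)$. If $S_j$ misses the component of $u$, put $[\mathbf x_u]_j=0$.

**Global Step.** Output $\underline d(u,v)=\|\mathbf x_u-\mathbf x_v\|_\infty$.

A map $f$ from $V$ to a normed space is *nonexpanding* if $\|f(u)-f(v)\|\le d(u,v)$ for all $u,v$. Every landmark embedding is nonexpanding. We require this inequality for all pairs, and accuracy for typical pairs.

### 2.2 Choosing the Landmarks

Give each node an independent uniform label in $\{1,\dots,k\}$. In the *uniform partition*, $S_j$ consists of all nodes with label $j$. In the *peripheral partition* of radius $\rho$, it consists of the nodes with label $j$ in
$$P_\rho=\{v:\ |N_{\rho+1}(v)|\le\sqrt k/\log k\}.$$
Membership in $P_\rho$ is decided by a truncated breadth-first search.

## 3 Inhomogeneous Random Graphs with Infinite-Variance Degrees

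### 3.1 Graph Model and Assumptions

Each node $v$ receives an independent latent position $x_v$ from a probability space $(\mathcal X,\mu)$. Given the positions, edges appear independently with probabilities $\min\{\kappa(x_u,x_v)/n,1\}$, where $\kappa$ is symmetric and measurable. We call a choice of landmark sets *blind* if it is independent of the edges given the positions. The uniform partition is blind, as is the multiscale sampling of Le, Ruiz and Dhara.

**Assumption 3.1.** There are a measurable function $w:\mathcal X\to[1,\infty)$ and constants $0<a\le1\le b$ such that $a\,w(x)w(y)\le\kappa(x,y)\le b\,w(x)w(y)$.

Write $w_v=w(x_v)$, and let $W$ have the common law of these weights.

**Assumption 3.2.** $\mathbb EW^2=\infty$. Equivalently, $\kappa\notin L^2$.

**Assumption 3.3.** For some $\delta\in(0,1)$ and $C$, we have $\mathbb P(W>\lambda x)\le C\lambda^{-1-\delta}\,\mathbb P(W>x)$ for all $\lambda,x\ge1$.

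These assumptions hold throughout. The first covers Chung–Lu kernels and degree-corrected block models with positive affinities. The third holds for every regularly varying tail of index below $-1$. It gives $\bar w:=\mathbb EW\in(1,\infty)$. By the *power-law case* we mean
$$\mathbb P(W>x)\asymp x^{1-\tau}\quad(x\to\infty),\qquad 2<\tau<3.$$

An IHG with a bounded continuous kernel of operator norm above $1$ has a component of size $\Theta(n)$ w.h.p. (Bollobás, Janson and Riordan, 2007, Theorem 3.1). For large $L$, this applies to the kernel $a\min(w,L)\min(w',L)$ on the space of weights. That kernel lies below $\kappa$, so $|\mathcal C_{(1)}|\ge cn$ w.h.p.

### 3.2 The Growth Time

For $s\ge0$, define
$$F(s)=\mathbb E[W\min(sW,1)].$$
This function is nondecreasing and concave, with $F(0)=0$ and $F(s)\ge\bar w\min(s,1)$. Assumption 3.2 says that $F(s)/s\to\infty$ as $s\downarrow0$. Writing $F^t$ for the $t$-fold iterate, define the *growth time*
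$$\Gamma(z)=\min\{t\ge0:\ F^t(1/z)\ge1\},\qquad z\ge1.$$
In the power-law case we also write
$$\beta=\tau-2,\qquad \gamma(z)=\frac{\log\log z}{\log(1/\beta)}.$$

The corresponding quantity in the graph is
$$r_A(z)=\min\{t\ge0:\ \operatorname{vol}N_t(A)\ge z\},\qquad\text{where }\operatorname{vol}A=\sum_{v\in A}w_v\ge|A|.$$
We set $\min\emptyset=\infty$ and write $r_u$ for $r_{\{u\}}$.

## 4 Embedding Distortion in IHGs with Infinite-Variance Degrees

From now on $k=k(n)$ satisfies $\log^5n\le k\le n$, and $u_1,u_2$ are independent uniform nodes of $\mathcal C_{(1)}$.

### 4.1 Main Results

We first record the distance that is to be estimated.

**Proposition 4.1.** If $z=z(n)\to\infty$ and $z\le\sqrt n\log^2n$, then $r_{u_1}(z)=(1+o_{\mathbb P}(1))\Gamma(z)$. Moreover,
$$d(u_1,u_2)=(2+o_{\mathbb P}(1))\,\Gamma(\sqrt n).$$
In the power-law case, $r_{u_1}(z)=\gamma(z)+O_{\mathbb P}(1)$ and $d(u_1,u_2)=2\gamma(n)+O_{\mathbb P}(1)$.

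**Theorem 4.2 (Peripheral Landmarks).** There is a deterministic radius $\rho\sim\Gamma(\sqrt k)$ such that $P_\rho$ contains all but $o_{\mathbb P}(n)$ nodes of $\mathcal C_{(1)}$, and the peripheral partition satisfies
$$\underline d(u_1,u_2)\ge2\rho=(2-o(1))\,\Gamma(\sqrt k)\quad\text{w.h.p.}$$

**Theorem 4.3 (Optimality).** Fix $\eta>0$. W.h.p. the following holds for every nonexpanding $f:V\to\ell_\infty^k$. There is a set containing all but $\eta n$ nodes of $\mathcal C_{(1)}$ whose image under $f$ has diameter at most $(2+\eta)\Gamma(\sqrt k)$.

By Proposition 4.1, the optimum $2\Gamma(\sqrt k)$ is the typical distance in the IHG with the same kernel on $k$ nodes.

**Theorem 4.4 (Blind Landmarks).** Let
$$\Psi_n(k)=\begin{cases}\Gamma(k),&k\le\sqrt n,\\[2pt] 2\Gamma(\sqrt n)-\Gamma(n/k),&k\ge\sqrt n.\end{cases}$$
Every blind choice of $k$ landmark sets satisfies $\underline d(u_1,u_2)\le(1+o_{\mathbb P}(1))\Psi_n(k)$. The uniform partition satisfies $\underline d(u_1,u_2)=(1+o_{\mathbb P}(1))\Psi_n(k)$.

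**Proof Sketch.** Two neighborhoods of volumes $y$ and $z$ touch with probability $O(yz/n)$. A peripheral node therefore has only $o(k)$ peripheral nodes within distance $2\rho$, and a random class of the partition avoids all of them. This gives Theorem 4.2.

A large blind set contains its share of hubs, so its neighborhood skips the slow first phase of growth. This causes the loss in Theorem 4.4.

For Theorem 4.3, we show that any two sets of about $n/k$ typical nodes are within distance about $2\Gamma(\sqrt k)$. Each coordinate can then have only $o(n/k)$ outlying nodes. Complete proofs are in Sections 6.5–6.8.

### 4.2 Dimension Thresholds

**Corollary 4.5.** Fix $0<\varepsilon<1/2$. The threshold dimensions for a $(1-\varepsilon)$-approximation of $d(u_1,u_2)$ are as follows, where $0<\alpha<1$ and $q=1/(1-\alpha)$.

| $\mathbb P(W>x)\asymp$ | Nonexpanding maps into $\ell_\infty^k$ | Blind landmarks |
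|---|---|---|
| $x^{-2}$ | $n^{1-\varepsilon+o(1)}$ | $n^{1-\varepsilon+o(1)}$ |
| $x^{-2}e^{(\log x)^\alpha}$ | $n^{(1-\varepsilon)^q+o(1)}$ | $n^{1-(2\varepsilon)^q/2+o(1)}$ |
| $x^{1-\tau}$, $2<\tau<3$ | $\exp\big((\log n)^{1-\varepsilon+o(1)}\big)$ | $n\exp\big(-(\log n)^{2\varepsilon+o(1)}\big)$ |

Each entry is a threshold in the following sense. Replace $o(1)$ by a small nonzero constant. If this enlarges the entry, then the peripheral partition (middle column) or the uniform partition (right column) succeeds w.h.p. If it shrinks the entry, then every embedding in the class fails w.h.p.

*Proof.* See Section 6.9.

Thus the exponent $1-\varepsilon$ of Le, Ruiz and Dhara persists at $\tau=3$ and is optimal there. For heavier tails the two thresholds move in opposite directions.

### 4.3 Supporting Lemmas on Neighborhood Growth

Put $\underline F=\frac a{32}F$ and $\overline F=5bF$. Fix $\sigma\in(0,1)$ such that $\underline F(s)\ge4s$ for all $s\le\sigma$. The following lemmas are proved in Sections 6.1–6.4.

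**Lemma 4.6.** The function $\Gamma$ is nondecreasing and has the following properties.

1. As $z\to\infty$, we have $c\log\log z\le\Gamma(z)=o(\log z)$. For fixed $\lambda\ge1$, $\Gamma(\lambda z)=\Gamma(z)+O(1)$.
2. For $0\le\theta\le1$, $\Gamma(z^\theta)\ge\theta\Gamma(z)-1$. Hence $\Gamma(z^{1+o(1)})\sim\Gamma(z)$.
3. For each $\eta\in(0,1)$ there is $y_0\ge4$ such that, for all $z\ge y\ge y_0$ and integers $t\ge0$,
$$\overline F^{\,t}(1/z)\le2^{-\Gamma(z)}/y\quad\text{if }t\le(1-\eta)\Gamma(z)-\Gamma(y),\tag{1}$$
$$\underline F^{\,t}(1/z)\ge4/y\quad\text{if }t\ge(1+\eta)\Gamma(z)-\Gamma(y).\tag{2}$$
4. In the power-law case, $cz^{-\beta^t}\le\underline F^{\,t}(1/z)\le\overline F^{\,t}(1/z)\le Cz^{-\beta^t}$ for all $z\ge1$ and $t\ge0$. Also $\Gamma(z)=\gamma(z)+O(1)$ as $z\to\infty$.

**Lemma 4.7.** Let $F_n(s)=\frac1n\sum_vw_v\min(sw_v,1)$. W.h.p.,
$$F(s)/4\le F_n(s)\le4F(s)\quad\text{for all }s\ge n^{-1/2}.\tag{3}$$

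In the next two lemmas, $n$ is large, we condition on latent positions satisfying (3), and $A,B$ are fixed sets of nodes. The first lemma says that neighborhoods neither grow nor meet too early.

**Lemma 4.8.**

(a) For $1\le z\le\sqrt n$, $\ \mathbb P(r_A(z)\le t)\le\operatorname{vol}(A)\,\overline F^{\,t}(1/z)$.

(b) If $A$ and $B$ are disjoint, then
$$\mathbb P\big(\operatorname{vol}N_t(A)\le y,\ \operatorname{vol}N_{t'}(B)\le z,\ d(A,B)\le t+t'+1\big)\le byz/n.$$

The second gives the converse statements, with exponentially small errors.

**Lemma 4.9.** Let $0<y,z\le\sigma n/8$, and write $r=r_A(y)$.

(a) $\mathbb P\big(r<\infty,\ \operatorname{vol}\partial N_r(A)<y/2\big)\le e^{-\sigma y}$.

(b) If $n^{-1/2}\le s\le\sigma$ and $y\le z\le ns/8$, then
$$\mathbb P\big(r<\infty,\ r_A(z)>r+t\big)\le e^{-\sigma y}+\exp\big(sz-\tfrac y2\underline F^{\,t}(s)\big).$$

(c) $\mathbb P\big(d(A,B)>r_A(y)+r_B(z)+1\big)\le e^{-\sigma y}+e^{-\sigma z}+e^{-ayz/(4n)}$. This event requires both radii to be finite.

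## 5 Extension to Arbitrary Norms (Power-Law Kernels)

In the power-law case we can sharpen the error to an additive one and allow any norm in the global step. The norm may depend on the graph.

**Theorem 5.1 (Optimality Among All Norms).** Consider the power-law case. Fix $\eta>0$, and let $\omega=\omega(n)\to\infty$ arbitrarily slowly.

1. For a suitable deterministic radius, the peripheral partition satisfies $\underline d(u_1,u_2)\ge2\gamma(k)-\omega$ w.h.p.
2. W.h.p. the following holds for every normed space $X$ of dimension at most $k$ and every nonexpanding $f:V\to X$. There is a set containing all but $\eta n$ nodes of $\mathcal C_{(1)}$ whose image has diameter at most $2\gamma(k)+\omega$.

*Proof.* See Section 6.10.

For any fixed $\varepsilon\in(0,1)$,
$$\gamma(k)-(1-\varepsilon)\gamma(n)=\frac1{\log(1/\beta)}\log\frac{\log k}{(\log n)^{1-\varepsilon}}.$$
By Proposition 4.1, peripheral landmarks therefore give a $(1-\varepsilon)$-approximation w.h.p. if $\log k/(\log n)^{1-\varepsilon}\to\infty$. If this ratio tends to zero, every nonexpanding map into every $k$-dimensional normed space fails w.h.p.

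**Remark 5.2.** One more coordinate gives a two-sided certificate. If $v^*$ is the heaviest node, then (7) below shows that $d(u_1,v^*)+d(v^*,u_2)=d(u_1,u_2)+O_{\mathbb P}(1)$. This is the familiar use of hubs for upper estimates.

## 6 Proofs

Since $|\mathcal C_{(1)}|\ge cn$ w.h.p., an event of probability $p$ for two uniform nodes of $V$ has probability at most $Cp+o(1)$ for $u_1,u_2$. We may therefore bound failure probabilities using nodes chosen independently of the graph. From Section 6.3 on, we condition on latent positions satisfying (3). In particular, the mean weight $F_n(1)$ is at most $4\bar w$.

### 6.1 Proof of Lemma 4.6

*Part 1.* Monotonicity of $\Gamma$ follows from that of $F$. The bound $F(s)\ge\bar ws$ on $[0,1]$ gives $\Gamma(\lambda z)\le\Gamma(z)+\lceil\log\lambda/\log\bar w\rceil$. Together with $F(s)/s\to\infty$, it also gives $\Gamma(z)=o(\log z)$. With $\theta=\delta/2$, we have $F(s)\le s^\theta\,\mathbb EW^{1+\theta}=Cs^\theta$. Hence $F^t(1/z)\le Cz^{-\theta^t}$, which gives the lower bound.

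*Part 2.* Assume $z>1$, and let $g=\Gamma(z)$ and $s_i=F^i(1/z)$. For $i\le g$ the $s_i$ increase, so the ratios $s_{i+1}/s_i=F(s_i)/s_i$ do not increase. Thus $\log s_i$ is concave in $i$. Since $\log s_g\ge0$, we get $s_i\ge z^{-(1-i/g)}$. For $i=\lceil(1-\theta)g\rceil$ this gives $s_i\ge z^{-\theta}$, so $g\le i+\Gamma(z^\theta)$.

*Part 3.* Choose $\lambda$ with $\lambda^{\eta/2}\ge\max(10b,64/a)$. Choose $y_0\ge4$ such that $\eta\Gamma(y_0)\ge2$ and $\underline F(s)\ge\lambda s$ for $s\le4/y_0$. Let $g=\Gamma(z)$. Concavity gives
$$\overline F^{\,t}\le(5b)^tF^t,\qquad\underline F^{\,t}\ge(a/32)^tF^t.$$

For (1), let $m=g-\Gamma(y)-1$, so that $m-t\ge\eta g/2$. We have $F^m(1/z)<1/y$, since otherwise $F^{g-1}(1/z)\ge1$. Each of the first $m$ iterations therefore multiplies its argument by at least $\lambda$. Hence
$$\overline F^{\,t}(1/z)\le(5b)^g\lambda^{-\eta g/2}/y\le2^{-g}/y.$$

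For (2), let $m=g-\Gamma(y)+1\le g$, so that $t-m\ge\eta g/2$. We have $F^m(1/z)>1/y$, since otherwise $F^g(1/z)\le F^{\Gamma(y)-1}(1/y)<1$. Thus $\underline F^{\,m}(1/z)\ge(a/32)^g/y$. Also $\underline F(s)\ge\min(\lambda s,4/y)$ for all $s$. The remaining $t-m$ iterations give $\underline F^{\,t}(1/z)\ge\min(2^g,4)/y=4/y$.

*Part 4.* Integrating the tail gives $F(s)\asymp\min(s,1)^\beta$. The bounds on the iterates follow by induction, because $\sum_i\beta^i<\infty$. Since $z^{-\beta^t}=\exp(-\beta^{t-\gamma(z)})$, they show that $F^t(1/z)$ first reaches constant order at $t=\gamma(z)+O(1)$. It then reaches $1$ in $O(1)$ further steps. ∎

### 6.2 Proof of Lemma 4.7

Let $p=1+\delta/2$, $s\le1$ and $\xi=W\min(sW,1)$. On $\{W\le1/s\}$ we have $\xi\le1/s$. Assumption 3.3 gives $\mathbb E[W^p;W>1/s]\le Cs^{-p}\,\mathbb P(W>1/s)$, and $F(s)\ge s^{-1}\mathbb P(W>1/s)$. Therefore
$$\mathbb E\xi^p\le Cs^{1-p}F(s).$$

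The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_i\xi_i|^p\le2\sum_i\mathbb E|\xi_i|^p$ for independent centered variables and $1\le p\le2$. With Markov's inequality, it yields
$$\mathbb P\big(|F_n(s)-F(s)|>F(s)/2\big)\le C\,(nsF(s))^{1-p}.$$

Sum this over the points $s=2^in^{-1/2}\le1$, $i\ge0$. The quantity $nsF(s)$ at least doubles from each point to the next. At the first point it equals $F(s)/s$, which tends to infinity. So the sum is $o(1)$. Both $F$ and $F_n$ are nondecreasing, grow by a factor of at most two when $s$ doubles, and are constant on $[1,\infty)$. This gives (3). ∎

### 6.3 Proof of Lemma 4.8

(a) Let $V_i=\operatorname{vol}N_i(A)$, and let $\mathcal F_i$ be generated by layers $0,\dots,i$. Given $\mathcal F_i$, a node $v$ joins the next layer with probability at most $bV_iw_v/n$. For $n^{-1/2}\le s\le1$, subadditivity of $\min(\cdot,1)$ gives
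$$\mathbb E[\min(sV_{i+1},1)\mid\mathcal F_i]\le\min\big((s+bF_n(s))V_i,1\big)\le\min(\overline F(s)V_i,1).$$
For $s>1$ and nonempty $A$, the last expression equals $1$, so it remains an upper bound. The iterates of $\overline F$ started at $1/z$ are all at least $n^{-1/2}$. Hence
$$\mathbb P(V_t\ge z)\le\mathbb E\min(V_t/z,1)\le V_0\,\overline F^{\,t}(1/z).$$

(b) Reveal the layers of the ball $X$ of radius $t$ around $A$ in $G-B$. Then reveal those of the ball $Y$ of radius $t'$ around $B$ in $G-X$. We have $X\subseteq N_t(A)$ and $Y\subseteq N_{t'}(B)$. Each pair in $X\times Y$ is either unexamined or known to be a non-edge. So if $\operatorname{vol}X\le y$ and $\operatorname{vol}Y\le z$, the conditional probability of an edge between them is at most $byz/n$.

Such an edge exists whenever $d(A,B)\le t+t'+1$. Indeed, take a shortest path $v_0,\dots,v_\ell$ from $A$ to $B$, and let $v_i$ be its last node in $X$. Then $\min(t,\ell-1)\le i\le\ell-1$. The rest of the path avoids $X$ and has length $\ell-i-1\le t'$, so $v_{i+1}\in Y$. ∎

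### 6.4 Proof of Lemma 4.9

Keep the notation $V_i,\mathcal F_i$. Put $V_{-1}=0$ and $Y_i=V_i-V_{i-1}$. We first show that, for $s\ge n^{-1/2}$,
$$\mathbb E[e^{-sY_{i+1}}\mid\mathcal F_i]\le e^{-\underline F(s)Y_i}\qquad\text{on }\{V_i\le n\min(s,1)/8\}.\tag{4}$$

Given $\mathcal F_i$, the nodes $v\notin N_i(A)$ join the next layer independently. Each does so with probability at least $1-e^{-\theta_v}$, where $\theta_v=aY_iw_v/n\le sw_v$. For $0\le\theta\le\xi$,
$$1-(1-e^{-\theta})(1-e^{-\xi})\le e^{-\theta\min(\xi,1)/4}.$$
When $\theta\le1$, this follows from $1-e^{-x}\ge\frac12\min(x,1)$. When $\theta\ge1$, the left side is at most $2e^{-\theta}\le e^{-\theta/4}$. Multiplying over $v$, with $\xi=sw_v$, bounds the left side of (4) by
$$\exp\Big(-\frac{aY_i}4\big(F_n(s)-V_i/n\big)\Big).$$
Finally, $F_n(s)-V_i/n\ge F(s)/4-\min(s,1)/8\ge F(s)/8$. This proves (4).

(a) Let $Z_i=\exp(\sigma(4V_{i-1}-V_i))$. Then $Z_0\le1$ and $Z_{i+1}=Z_i\exp(\sigma(4Y_i-Y_{i+1}))$. By (4) and $\underline F(\sigma)\ge4\sigma$, this process stopped at $r$ is a supermartingale. If $r<\infty$ and $Y_r<y/2$, then $V_{r-1}>y/2$. In that case $4V_{r-1}-V_r=3V_{r-1}-Y_r>y$, so $Z_r>e^{\sigma y}$. Optional stopping proves the claim.

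(b) By (a), we may condition on the layers up to a finite $r$ with $Y_r\ge y/2$. Let $\mathcal E_i=\{V_{r+i}<z\}$ and $s_i=\underline F^{\,t-i}(s)$. Since $s\le\sigma$, every $s_i$ is at least $s$. The events $\mathcal E_i$ decrease, so (4) gives
$$\mathbb E[e^{-s_{i+1}Y_{r+i+1}};\mathcal E_{i+1}]\le\mathbb E[e^{-s_iY_{r+i}};\mathcal E_i],\qquad0\le i<t.$$
On $\mathcal E_t$ we have $Y_{r+t}<z$. Hence $e^{-sz}\,\mathbb P(\mathcal E_t)\le\exp(-\frac y2\underline F^{\,t}(s))$.

(c) On the event in question, the balls $N_{r_A(y)}(A)$ and $N_{r_B(z)}(B)$ are disjoint and not adjacent. By (a), we may assume that their last layers have volumes at least $y/2$ and $z/2$.

Condition on all layers of two such disjoint balls. This conditioning involves only pairs with an endpoint in an earlier layer. The pairs between the two last layers therefore keep their original law. They are all non-edges with probability at most $e^{-ayz/(4n)}$. ∎

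### 6.5 Proof of Proposition 4.1

Fix a small $\eta>0$, and take $y_0$ from Lemma 4.6.

**Step 1: Lower bound on the radius.** Let $z'=\min(z,\sqrt n)$, so that $\Gamma(z')\sim\Gamma(z)$. For a uniform $u\in V$, Lemma 4.8(a) gives
$$\mathbb P(r_u(z)\le t)\le4\bar w\,\overline F^{\,t}(1/z').$$
By (1) with $y=y_0$, this tends to zero for $t=\lfloor(1-2\eta)\Gamma(z')\rfloor$. In the power-law case it is at most $C\exp(-\beta^{t-\gamma(z')})$, which tends to zero whenever $\gamma(z)-t\to\infty$.

**Step 2: Upper bound on the radius.** Suppose first that $z\le\sqrt n/3$. Apply Lemma 4.9(b) with $s=1/z$, a large constant $y$, and $t=\lceil(1+\eta)\Gamma(z)\rceil$. By (2), the failure probability is at most $e^{-\sigma y}+e^{1-2y/y_0}$, which is small for large $y$. Every node of $\mathcal C_{(1)}$ has $r_u(y)\le y$. Hence $r_{u_1}(z)\le t+O_{\mathbb P}(1)$. In the power-law case, $t=\lceil\gamma(z)\rceil$ already gives $\underline F^{\,t}(1/z)\ge c$, and the same argument applies.

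To cover larger $z$, apply Lemma 4.9(b) again with
$$y=\sqrt n/3,\qquad z=\sqrt n\log^2n,\qquad s=8n^{-1/2}\log^2n.$$
Here $sz=8\log^4n$, so the failure probability vanishes once $\underline F^{\,t}(s)\ge4n^{-1/2}\log^5n$. By (2) and Lemma 4.6(2), this holds for some $t=(\eta+o(1))\Gamma(\sqrt n)$. In the power-law case it holds for $t=1$. Since $\eta$ is arbitrary, the claims about $r_{u_1}(z)$ follow.

**Step 3: Distances.** Lemma 4.9(c) with $y=z=\sqrt n\log n$ gives the upper bounds. For the lower bounds, take any deterministic $t$ such that $r_{u_1}(\sqrt n/\log n)>t$ w.h.p. Lemma 4.8(b) with $y=z=\sqrt n/\log n$ shows that $d(u_1,u_2)>2t$ w.h.p. ∎

### 6.6 Proof of Theorem 4.2

Let $z=\sqrt k/\log k$, which is at least $\log^2n$ for large $n$. We prove the following for every deterministic $\rho\ge0$:
$$\text{if }r_{u_1}(z)>\rho+1\text{ w.h.p., then }\underline d(u_1,u_2)\ge2\rho+2\text{ w.h.p.}\tag{5}$$
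The hypothesis implies that $u_1,u_2\in P_\rho$ w.h.p. By Proposition 4.1, it holds for some $\rho\sim\Gamma(z)\sim\Gamma(\sqrt k)$. So (5) proves the theorem.

**Step 1: Peripheral nodes have light neighborhoods.** Let $y=32z/a$ and $P'=\{v:\operatorname{vol}N_\rho(v)<y\}$. A node $v\in P_\rho\setminus P'$ has $r:=r_v(y)\le\rho$ and $|N_{r+1}(v)|\le z$.

By Lemma 4.9(a), outside an event of probability $e^{-\sigma y}$, layer $r$ has volume at least $16z/a$. Given this and $|N_r(v)|\le z$, the size of the next layer dominates a $\operatorname{Bin}(\lceil n/2\rceil,1-e^{-16z/n})$ variable. Its mean is at least $4z$, so by Chernoff's bound it is at most $z$ with probability at most $e^{-z}$. A union bound over $v$ gives $P_\rho\subseteq P'$ w.h.p.

**Step 2: A random class avoids the nearby candidates.** Let $T=P'\cap N_{2\rho+1}(u_1)$. For a uniform node $u_1\in V$, Lemma 4.8(b) gives
$$\mathbb E[\,|T|;\ u_1\in P']\le1+by^2=O(k/\log^2k).$$
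A given node has the label of $u_2$ with probability at most $1/n+1/k$, independently of the graph. Hence w.h.p. no node of $T$ has this label.

The class $S$ containing $u_2$ then satisfies $d(u_2,S)=0$ and $2\rho+2\le d(u_1,S)<\infty$. This proves (5). ∎

### 6.7 Proof of Theorem 4.3

Fix $0<\eta<1/10$. It suffices to obtain diameter $(2+O(\eta))\Gamma(\sqrt k)$ after removing $o_{\mathbb P}(n)$ nodes, uniformly in $f$.

**Step 1: A set of typical nodes.** Let $h=2\Gamma(\log^3k)$. By Lemma 4.6(1), $h=o(\log\log k)$, and so $h=o(\Gamma(k^\eta))$. By Proposition 4.1, the set
$$U_0=\{u\in\mathcal C_{(1)}:\ \log^3k\le\operatorname{vol}N_h(u)\le k^\eta\}$$
contains all but $o_{\mathbb P}(n)$ nodes of $\mathcal C_{(1)}$.

By Lemma 4.8(b), the expected number of ordered pairs in $U_0$ at distance at most $2h$ is at most $n+bnk^{2\eta}$. Delete each node that has at least $k^{3\eta}$ nodes of $U_0$ within distance $2h$. This removes $o_{\mathbb P}(n)$ nodes. Call the remaining set $U$, and put
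$$\ell=\lceil n/k^{1+\eta}\rceil,\qquad m=\lceil n/k^{1+4\eta}\rceil,\qquad y=m\log^3k.$$
From any $\ell$ nodes of $U$, greedy selection finds $m$ nodes whose balls of radius $h$ are pairwise disjoint. These form an $m$-set $A$ with $r_A(y)\le h$.

**Step 2: Any two large subsets of $U$ are close.** Put
$$M=m\log^2k,\qquad\zeta=\sqrt{n/(8M)},\qquad s=1/\zeta,\qquad z=M\zeta=ns/8.$$
Since $k/2\le n/m\le k^{1+4\eta}$, we have
$$\frac{\sqrt k}{4\log k}\le\zeta\le k^{1/2+2\eta}.$$
Thus $n^{-1/2}\le s\le\sigma$ and $y=M\log k\le z$ for large $n$.

Let $t=\lceil(1+\eta)\Gamma(\zeta)\rceil$. By (2), $\underline F^{\,t}(s)\ge4/y_0$. For each fixed $m$-set $A$, Lemma 4.9(b) gives
$$\mathbb P\big(r_A(y)\le h,\ r_A(z)>h+t\big)\le e^{-\sigma y}+e^{M-2y/y_0}\le2e^{-M}.$$
For fixed $m$-sets $A$ and $B$, Lemma 4.9(c) gives
$$\mathbb P\big(d(A,B)>r_A(z)+r_B(z)+1\big)\le2e^{-\sigma z}+e^{-aM/32}.$$

There are at most $(en/m)^m=e^{O(m\log k)}=e^{o(M)}$ sets of size $m$. So w.h.p. none of these events occurs. With Step 1, this shows that w.h.p.
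$$d(A,B)\le L:=2(h+t)+1\quad\text{for all }A,B\subseteq U\text{ with }|A|,|B|\ge\ell.\tag{6}$$
By Lemma 4.6(2), $\Gamma(\zeta)\le(1+4\eta)(\Gamma(\sqrt k)+1)$. Hence $L\le(2+O(\eta))\Gamma(\sqrt k)$.

**Step 3: Trimming the coordinates.** Assume (6), and let $f=(f_1,\dots,f_k)$ be nonexpanding. Let $c_i^-$ and $c_i^+$ be the $\ell$-th smallest and $\ell$-th largest values of $f_i$ on $U$, counted with multiplicity. Applying (6) to $U\cap\{f_i\le c_i^-\}$ and $U\cap\{f_i\ge c_i^+\}$ gives $c_i^+-c_i^-\le L$.

For each $i$, delete the nodes of $U$ at which $f_i\notin[c_i^-,c_i^+]$. In total this removes at most $2k(\ell-1)\le2nk^{-\eta}$ nodes. The image of the remaining set has diameter at most $L$. ∎

### 6.8 Proof of Theorem 4.4

Fix $0<\eta<1/3$, and take $y_0$ from Lemma 4.6. By passing to subsequences, we may treat the cases below separately.

**Step 1: Upper bound.** Condition on the landmark sets. Since they are blind, this does not change the law of the edges. We will choose $y,z,t$ so that the bound in Lemma 4.9(c) is $o(1/k)$. Then w.h.p.
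$$d(u_1,S_j)\le r_{u_1}(y)+r_{S_j}(z)+1\quad\text{for all }j.$$
Let $T_j=\{v:\ d(v,S_j)<r_{S_j}(z)-t\}$. If $u_2\notin\bigcup_jT_j$, then every $S_j$ meeting $\mathcal C_{(1)}$ satisfies
$$d(u_1,S_j)-d(u_2,S_j)\le r_{u_1}(y)+t+1.$$
The other coordinates vanish at both nodes, and the roles of $u_1$ and $u_2$ can be exchanged. It remains to bound $\sum_j|T_j|$ and $r_{u_1}(y)+t$.

*Case $k\le\sqrt n$.* Take $y=k\log^2k$, $z=n/(k\sqrt{\log k})$ and $t=0$. Each $T_j$ has volume below $z$, so $\sum_j|T_j|=o(n)$. Also $r_{u_1}(y)=(1+o_{\mathbb P}(1))\Gamma(k)$, as required.

*Case $k\ge\sqrt n$.* Let $x=\eta n/k$. If $x<y_0$, then $\Gamma(n/k)=O(1)$, and the claim follows from $\underline d\le d$ and Proposition 4.1. Otherwise take
$$y=\sqrt n\log^2n,\qquad z=\sqrt n/3,\qquad t=\lceil(1+\eta)\Gamma(z)-\Gamma(x)\rceil.$$
By (2), $\underline F^{\,t}(1/z)\ge4/x$.

Suppose $\operatorname{vol}T_j\ge\xi>0$. Then $r_{S_j}(\xi)$ is finite and $r_{S_j}(z)>r_{S_j}(\xi)+t$, which forces $\xi\le z$. Lemma 4.9(b) with $s=1/z$ therefore gives
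$$\mathbb P(\operatorname{vol}T_j\ge\xi)\le e^{-\sigma\xi}+e^{1-2\xi/x}.$$
Integrating over $\xi$ gives $\mathbb E|T_j|\le Cx$, with $C$ independent of $\eta$. So $u_2\in\bigcup_jT_j$ has probability $O(\eta)+o(1)$.

Since $\Gamma(x)=\Gamma(n/k)-O(1)$, we also have
$$r_{u_1}(y)+t+1\le\Psi_n(k)+(\eta+o_{\mathbb P}(1))\Gamma(\sqrt n).$$
As $\Psi_n(k)\ge\Gamma(\sqrt n)$ and $\eta$ is arbitrary, the upper bound follows.

**Step 2: The uniform partition.** Let $S$ be the class of $u_2$, so that $\underline d(u_1,u_2)\ge d(u_1,S)$. Put $z=\min(k,\sqrt n)/\log k$. Fewer than $z=o(k)$ nodes lie at distance less than $r_{u_1}(z)$ from $u_1$, and w.h.p. none is in $S$. Hence
$$d(u_1,S)\ge(1-o_{\mathbb P}(1))\,\Gamma(\min(k,\sqrt n)).$$
This settles the case $k\le\sqrt n$.

For $k\ge\sqrt n$, let
$$x=\max(n/k,y_0),\qquad t=\lfloor(1-\eta)\Gamma(z)\rfloor,\qquad t'=t-\Gamma(x).$$
If $t'<0$, then $\Psi_n(k)\le(1+\eta+o(1))\Gamma(\sqrt n)$, and the preceding bound suffices.

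Otherwise $x\le z$. For uniform $u_2\in V$, the set $S$ is independent of the edges and $\mathbb E\operatorname{vol}S\le8\bar wx$. Lemma 4.8(a) and (1) show that $\operatorname{vol}N_{t'}(S)<z$ w.h.p. Also $\operatorname{vol}N_t(u_1)<z$ and $u_1\notin S$ w.h.p. Since $z^2=o(n)$, Lemma 4.8(b) gives, w.h.p.,
$$d(u_1,S)>t+t'\ge\Psi_n(k)-(2\eta+o(1))\Gamma(\sqrt n).$$
Letting $\eta\downarrow0$ completes the proof. ∎

### 6.9 Proof of Corollary 4.5

By Proposition 4.1 and Theorems 4.2–4.4, the best ratio of estimate to distance is asymptotic to $\Gamma(\sqrt k)/\Gamma(\sqrt n)$ for general maps. For blind landmarks it is asymptotic to $\Psi_n(k)/(2\Gamma(\sqrt n))$.

Write $\ell=\log(1/s)$. Integrating the tails shows that one iteration of $F$ decreases $\ell$ by $\log\ell+O(1)$ in the first row, and by $\ell^\alpha+O(\log\ell)$ in the second. Therefore
$$\Gamma(z)\sim\frac{\log z}{\log\log z}\qquad\text{and}\qquad\Gamma(z)\sim\frac{(\log z)^{1-\alpha}}{1-\alpha},$$
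respectively. For $k=n^\theta$, the general ratio tends to $\theta^{1-\alpha}$, where $\alpha=0$ in the first row. The blind ratio tends to $1-\frac12(2-2\theta)^{1-\alpha}$ when $\theta\ge1/2$.

In the third row, $\Gamma(z)=\gamma(z)+O(1)$. The general ratio is $\log\log k/\log\log n+o(1)$. For $k\ge\sqrt n$ with $n/k\to\infty$, the blind ratio is
$$1-\frac{\log\log(n/k)}{2\log\log n}+o(1).$$

In every row, the blind ratio is at most $1/2+o(1)$ when $k\le\sqrt n$. Setting the ratios equal to $1-\varepsilon$ gives the table. ∎

### 6.10 Proof of Theorem 5.1

We may assume that $\omega\le\gamma(k)$. Since $\gamma(\sqrt k/\log k)=\gamma(k)+O(1)$, Part 1 follows from (5) and Proposition 4.1 with $\rho=\lfloor\gamma(k)-\omega/2\rfloor$.

For Part 2, pass to a subsequence on which $\log n/\log k$ is either bounded or tends to infinity.

**Step 1: Polynomial dimension.** W.h.p. the heaviest node $v^*$ has weight at least $\sqrt n$, because $\tau<3$. Lemma 4.9(c) with $B=\{v^*\}$, $y=\sqrt n\log n$ and $z=\sqrt n$ gives
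$$d(u_1,v^*)\le\gamma(n)+O_{\mathbb P}(1).\tag{7}$$
If $\log n/\log k$ is bounded, then $\gamma(n)=\gamma(k)+O(1)$. So all but $o_{\mathbb P}(n)$ nodes of $\mathcal C_{(1)}$ are within distance $\gamma(k)+\omega/2$ of $v^*$, which proves the claim.

From now on $k=n^{o(1)}$. Choose integers $j\to\infty$ so slowly that $k^j\le n$ and $3^j\le\omega/4$.

**Step 2: The hubs contain an expander.** Let $x=k^{6/(3-\tau)}$ and $K=\{v:w_v>x\}$. By Chernoff's bound, $N:=|K|\ge cnx^{1-\tau}$ w.h.p. Given the weights, we can couple $G[K]$ to contain an Erdős–Rényi graph $H$ with edge probability $p=ax^2/n$. Put $\Delta=Np\ge ck^6$.

Let $\mathcal L$ be the Laplacian of $H$, and let $\Pi$ be the orthogonal projection onto constant functions. Then $\mathbb E\mathcal L=\Delta(I-\Pi)$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centered symmetric $N\times N$ matrices with $\|X_e\|\le L$ and $\|\sum_e\mathbb EX_e^2\|\le\nu$, it gives
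$$\mathbb P\Big(\Big\|\sum_eX_e\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2\nu+2Lt/3}\Big).$$
The centered single-edge Laplacians satisfy these conditions with $L=2$ and $\nu=2\Delta$. For $t=\Delta/k^2$, the bound is at most $2ne^{-ck^2}=o(1)$. So w.h.p. the matrix $Q=I-\mathcal L/\Delta$ satisfies
$$\|Q-\Pi\|\le k^{-2}.\tag{8}$$
On this event, every degree in $H$ is at most $\|\mathcal L\|\le2\Delta$. The absolute row sums of $Q$ are therefore at most $3$.

**Step 3: Almost all hubs have nearby images.** Assume (8), and let $f:V\to X$ be nonexpanding. Translate $f$ to have mean zero on $K$. For $g:K\to X$, write $\|g\|_2^2=N^{-1}\sum_{v\in K}\|g(v)\|^2$.

By John's theorem (1948), $X$ has a Euclidean norm $|\cdot|$ with $|\cdot|\le\|\cdot\|\le\sqrt k\,|\cdot|$. Hence (8) gives $\|Qg\|_2\le\|g\|_2/k$ whenever $g$ has mean zero. The matrix $Q$ preserves the mean.

Since $f$ is nonexpanding, $\|f(v)-Qf(v)\|\le\deg_H(v)/\Delta\le2$ on $K$. Thus $\|f\|_2\le2+\|f\|_2/k$, so $\|f\|_2\le4$ and $\|Q^jf\|_2\le4k^{-j}$. The row-sum bound also gives
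$$\|f(v)-Q^jf(v)\|\le2\sum_{i=0}^{j-1}3^i=3^j-1\qquad(v\in K).$$
By Markov's inequality, the set $K_f=\{v\in K:\|f(v)\|>3^j\}$ satisfies
$$|K_f|\le16nk^{-2j}.\tag{9}$$

**Step 4: Few nodes depend on the exceptional hubs.** Let $\rho=\lfloor\gamma(k^{\sqrt j})\rfloor$. Then
$$\rho-\gamma(k)\to\infty,\qquad\gamma(k^{j/2})-\rho\to\infty,\qquad\rho\le\gamma(k)+\omega/4\ \text{ for large }n.$$

We have $\operatorname{vol}K\ge Nx\ge n/x$. Lemma 4.9(c) with $B=K$, $y=x^2$ and $z=n/x$ gives, w.h.p.,
$$d(u_1,K)\le r_{u_1}(x^2)+1=\gamma(k)+O_{\mathbb P}(1).$$
Together with Proposition 4.1, this shows that
$$U=\{u\in\mathcal C_{(1)}:\ d(u,K)\le\rho,\ \operatorname{vol}N_\rho(u)\le k^{j/2}\}$$
contains all but $o_{\mathbb P}(n)$ nodes of $\mathcal C_{(1)}$.

For each $u\in U$, choose $\pi(u)\in K\cap N_\rho(u)$, independently of $f$. Two nodes with the same image are within distance $2\rho$. Lemma 4.8(b) therefore gives
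$$\mathbb E\sum_{v\in K}|\pi^{-1}(v)|^2\le n+bnk^j.$$
By Cauchy–Schwarz and (9), simultaneously for all $X$ and $f$,
$$|\pi^{-1}(K_f)|^2\le|K_f|\sum_{v\in K}|\pi^{-1}(v)|^2=O_{\mathbb P}(n^2k^{-j})=o_{\mathbb P}(n^2).$$

Every other $u\in U$ satisfies $\|f(u)\|\le\rho+3^j\le\gamma(k)+\omega/2$. The image of these nodes has diameter at most $2\gamma(k)+\omega$. ∎

## 7 Conclusion

For the infinite-variance kernels considered here, the dimension–distortion trade-off depends on the degree tail through the growth time $\Gamma$. An optimal embedding into $\ell_\infty^k$ certifies the typical distance of a $k$-node graph, and peripheral landmarks attain this value. For power laws with $2<\tau<3$ and distortion below $2$, the choice of landmarks makes the difference between subpolynomial and nearly linear dimension.

The results are asymptotic. They concern typical pairs, and kernels that are of product form up to constant factors. We have not determined how deep a selection rule must look into the graph to beat blind sampling. An answer would bound the depth that a graph neural network needs in order to select good landmarks.
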